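# Equal Densities Need Not Maximize the Domination Number of Random Class Cover Catch Digraphs in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Wierman and Xiang proved that, on the line, the limiting domination number of a random class cover catch digraph (CCCD) is largest when the two classes have the same density. We show that in every dimension $d\ge2$ this fails for an open dense set of norms, which includes the $\ell_p$ norm for all sufficiently large finite $p$. For each of these norms there is a ratio of sample sizes at which two nearly disjoint classes need more covering balls than two identically distributed classes. The reason is that enlarging the target sample can make the minimum class cover smaller. The Euclidean norm is a limit of such norms, but we do not decide the question for the Euclidean norm itself.

**Keywords:** Class Cover Catch Digraph, Domination Number, Normed Space, Poisson Process, Two-Sample Test

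## 1 Introduction

This article asks whether the domination number of a random CCCD measures the overlap of two classes when the data are multivariate and distance is given by a norm. The rest of this Introduction defines the objects and explains the question. Section 2 reviews earlier results. Section 3 extends the Strong Law of Large Numbers (SLLN) to general norms. Section 4 states the main theorem and reduces it to a comparison between a polyhedral norm and a rounded version of it. That comparison is proved in Section 5, and Section 6 lists what remains open.

### 1.1 The Class Cover Problem

Fix a norm $\|\cdot\|$ on $\mathbf R^d$. Let $\mathcal X=\{X_1,\dots,X_n\}$ (the *target class*) and $\mathcal Y=\{Y_1,\dots,Y_m\}$ be independent random samples with densities $f_{\mathcal X}$ and $f_{\mathcal Y}$. The *covering ball* of a point $x$ is
$$B(x)=\{z:\|z-x\|<R(x)\},\qquad R(x)=\min_{y\in\mathcal Y}\|y-x\|.$$
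The CCCD has vertex set $\mathcal X$ and an arc from $x$ to $z$ whenever $z\in B(x)$. Its *domination number* $\Gamma_{n,m}$ is the least number of balls $B(X_i)$ whose union contains $\mathcal X$. The problem of finding such a cover goes back to Cannon and Cowen [2]. See [4] for the basic properties of the digraph.

### 1.2 The Domination Number as a Measure of Separation

One expects that the more two classes overlap, the more balls are needed to separate them. Wierman and Xiang [10] proved this on the line, in the sense that equal densities maximize the limit of $\Gamma_{n,m}/m$. They proposed using this fact to test equality of distributions.

We show that for $d\ge2$ their inequality is false for an open dense set of norms, at a suitable ratio of sample sizes. The mechanism is as follows. If the unit ball is a polytope, covering balls that face each other leave thin slits, and target points in the slits cost extra balls. If the edges of the polytope are slightly rounded, one ball can reach around a non-target point and close two slits at once, which no ball of the original shape can do. The rounding has almost no effect until the target sample is dense enough to populate slits of a comparable width. At that density the cover becomes smaller.

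## 2 Earlier Results for Euclidean Distance

Priebe, DeVinney and Marchette [8] found the distribution of $\Gamma_{n,m}$ for uniform data on an interval, and DeVinney and Wierman [5] proved the SLLN in that case. The extension to other densities is due to Wierman and Xiang [10, 11]; see also [12].

**Theorem 2.1.** *Let $d=1$, let the densities be bounded with finitely many discontinuities, and let $m/n\to r\in(0,\infty)$. With $g(r)=\frac{12r+13}{3(r+1)(4r+3)}$,*
$$\lim_{n\to\infty}\frac{\Gamma_{n,m}}m=\int g\Big(r\frac{f_{\mathcal Y}(u)}{f_{\mathcal X}(u)}\Big)f_{\mathcal Y}(u)\,du\quad a.s.\tag{1}$$
*This limit is at most $g(r)$, with equality only if $f_{\mathcal X}=f_{\mathcal Y}$ almost everywhere.*

The inequality follows from the concavity of $t\mapsto g(1/t)$, which is read from the formula for $g$. The formula also shows that $g$ is decreasing, so on the line more target points need more balls in the limit.

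Ceyhan, Wierman and Xiang [3] used subadditive processes to prove laws of large numbers for Euclidean distance in two and more dimensions. No formula for the limit function is known there. We have found no earlier result that decides whether the inequality of Theorem 2.1 holds for all $r$, for any norm in dimension $d\ge2$.

## 3 Strong Law of Large Numbers for General Norms

We need (1) for an arbitrary norm, together with an error estimate that is uniform in $r$. The approach is the subadditive one of [3].

Call a density *regular* if it is supported on $[0,1]^d$, is bounded and bounded away from zero there, and is continuous almost everywhere. The set of norms carries the topology of uniform convergence on bounded sets. It is convenient to use the parameter $t=1/r$, the number of target points per non-target point.

**Theorem 3.1.** *For every norm on $\mathbf R^d$ there is a continuous function $G$ on $(0,\infty)$, with $0<G(t)\le\min(t,5^d)$, such that (1) holds with $g(r)=G(1/r)$ whenever the densities are regular and $m/n\to r\in(0,\infty)$. For fixed $t$, the value $G(t)$ is a continuous function of the norm.*

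The first lemma is a form of the familiar cone argument of Stone [9].

**Lemma 3.2.** *A finite set of target points with a common nearest non-target point is dominated by at most $5^d$ of its own members.*

*Proof.* Place the non-target point at the origin and write $\hat x=x/\|x\|$. By a volume bound, at most $5^d$ open balls of radius $1/2$ cover the unit sphere. Group the points according to a ball containing $\hat x$, and choose a point $x$ of largest norm in each group. Every $z$ in that group satisfies
$$\|z-x\|\le\|x\|-\|z\|+\|z\|\,\|\hat z-\hat x\|<\|x\|.\qquad\square$$

Now let $\mathcal X$ and $\mathcal Y$ be independent Poisson processes on $\mathbf R^d$ with intensities $t$ and $1$. For a cube $Q$, let $w(Q)$ be the domination number of the subdigraph induced on $\mathcal X\cap Q$, with radii computed from all of $\mathcal Y$. Put $Q_L=[0,L]^d$. We use the Mecke formula and the Harris–FKG inequality for Poisson processes, both of which can be found in [6].

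**Lemma 3.3.** *The limit $G(t)=\lim_{L\to\infty}L^{-d}Ew(Q_L)$ exists, and for $L\ge1$,*
$$G(t)\le L^{-d}Ew(Q_L)\le G(t)+C/L.\tag{2}$$
*The constant $C$ does not depend on $t$ and is locally uniform in the norm.*

*Proof.* The function $w$ is subadditive under partitions and is at most the number of target points. Hence $L^{-d}Ew(Q_L)$ converges to its infimum.

Partition $Q_{kL}$ into cubes $Q$ of side $L$. Call $z\in\mathcal X\cap Q$ *exposed* if it lies in the covering ball of a target point outside $Q$. Let $V(Q)$ count the non-target points that are nearest to some exposed point of $Q$. If $S$ dominates $\mathcal X\cap Q_{kL}$, then $S\cap Q$ dominates the unexposed points of $Q$. So Lemma 3.2 gives
$$\sum_Qw(Q)\le w(Q_{kL})+5^d\sum_QV(Q).$$

Suppose $y$ is nearest to an exposed point $z$, and let $s=\operatorname{dist}(y,\partial Q)$. Either $\|z-y\|\ge s/2$, or $z$ is within $s/2$ of $y$ and the ball exposing $z$ has radius greater than $s/2$. In both cases there is a $\mathcal Y$-free open ball of radius $s/4$ within distance $s$ of $y$. Such a ball contains one of a bounded number of fixed balls of radius $s/8$, so this event has probability at most $Ce^{-cs^d}$. Integrating over $y$ gives $EV(Q)\le CL^{d-1}$. Letting $k\to\infty$ proves (2). $\square$

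*Proof of Theorem 3.1.* The mean $Ew(Q_L)$ is continuous in $t$. It is also continuous in the norm, by dominated convergence, because almost surely no target point lies on the boundary of a covering ball. By (2), $G$ has both continuity properties.

Clearly $G(t)\le t$. For fixed $z$, the set $\{x:z\in B(x)\}$ is almost surely bounded, so $\mathcal X$ avoids it with positive probability. Vertices with no in-neighbor other than themselves therefore have positive intensity, and $G(t)>0$.

To prove (1), dilate the samples by $m^{1/d}$ and tile space with cubes $Q$ of side $L$. Let $N(Q)$ count the target points in $Q$. Let $e(Q)$ count those that lie within $\sqrt L$ of $\partial Q$ or in a $\mathcal Y$-free open ball of radius $\sqrt L$. Every exposed point is counted by $e(Q)$, so
$$\sum_Qw(Q)-\sum_Qe(Q)\le\Gamma_{n,m}\le\sum_Qw(Q).\tag{3}$$

Both $w(Q)$ and $e(Q)$ are at most $N(Q)$, which has bounded second moments. Both depend only on points within a bounded distance of $Q$. Near almost every $u\in[0,1]^d$, the dilated samples converge in total variation on bounded sets to Poisson processes with intensities $f_{\mathcal X}(u)/r$ and $f_{\mathcal Y}(u)$. Write $E_u$ for expectation under these processes. The means of the two sums in (3), divided by $m$, then converge to
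$$\int L^{-d}E_uw(Q_L)\,du\qquad\text{and}\qquad\int L^{-d}E_ue(Q_L)\,du.$$

These limits also hold almost surely. Indeed, moving one sample point changes each of
$$\sum_Q\min(w(Q),k),\qquad\sum_Q\min(e(Q),k),\qquad\sum_Q(N(Q)-k)_+$$
by a bounded amount. By the bounded differences inequality [7] and the Borel–Cantelli lemma, each differs from its mean by $o(m)$ almost surely. The third sum bounds the truncation errors and has mean $O(m/k)$.

As $L\to\infty$, the second integral tends to zero. By scaling and Lemma 3.3, the first tends to the right side of (1). Finally, $\Gamma_{n,m}\le5^dm$ by Lemma 3.2, so $G\le5^d$. $\square$

## 4 Equal Densities Need Not Give the Maximum

By Theorem 3.1, every pair of equal regular densities gives the limit $g(r)$. Our main result is that other pairs can give more.

**Theorem 4.1.** *Let $d\ge2$ and $0<\varepsilon<1$. There is an open dense set $\mathcal U$ of norms on $\mathbf R^d$, containing the $\ell_p$ norm for all sufficiently large finite $p$, such that each norm in $\mathcal U$ has a ratio $r\in(0,\infty)$ with the following properties.*

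*(a) There is $r'>r$ with $g(r')>g(r)$.*

*(b) Let $f_{\mathcal Y}$ be uniform on $[0,1]^d$ and let $m/n\to r$. There is a regular density $f_{\mathcal X}$, at total variation distance at least $1-\varepsilon$ from $f_{\mathcal Y}$, for which*
$$\lim_{n\to\infty}\Gamma_{n,m}/m>g(r)\quad a.s.$$

*(c) There is another such density for which the limit equals $g(r)$.*

*For the $\ell_p$ norm with $p$ sufficiently large, one may take $r=1/p$.*

So both the inequality of Theorem 2.1 and its equality case fail. A test that rejects equality of densities when $\Gamma_{n,m}$ falls below a threshold $g(r)m+o(m)$ has power tending to zero against the alternative in (b).

We derive the theorem from a comparison of two norms. Let $K$ be an origin-symmetric $d$-dimensional polytope. Let $\Lambda=-\Lambda$ be the set of linear functionals that are identically $1$ on some facet of $K$. Define
$$\|z\|_\infty=\max_{\lambda\in\Lambda}\lambda(z),\qquad\|z\|_p=\Big(\frac12\sum_{\lambda\in\Lambda}|\lambda(z)|^p\Big)^{1/p},$$
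and let $G_\infty$ and $G_p$ be the corresponding limit functions.

Say that $K$ is in *general position* if either $d=2$, or $d\ge3$ and any three pairwise nonparallel members of $\Lambda$ are linearly independent. The cube is in general position, and for the cube $\|\cdot\|_p$ is the usual $\ell_p$ norm.

**Theorem 4.2.** *If $d\ge2$ and $K$ is in general position, then*
$$\limsup_{p\to\infty}\,\big[G_p(p)-G_\infty(p)\big]<0.$$

*Proof of Theorem 4.1 from Theorem 4.2.* Let $\mathcal U$ consist of the norms for which $G(s)>G(t)$ for some $s,t$ with $0<s<\varepsilon t/2$. It is open by Theorem 3.1.

Take $K$ in general position, and choose $c>0$ with $G_p(p)\le G_\infty(p)-c$ for large $p$. Put $\gamma=\limsup_{t\to\infty}G_\infty(t)\le5^d$, and fix $s$ with $G_\infty(s)>\gamma-c/2$. Since $\|\cdot\|_p\to\|\cdot\|_\infty$, for all large $p$ we have
$$G_p(s)>\gamma-c/2>G_p(p).$$
Thus $\|\cdot\|_p\in\mathcal U$ for large $p$, with $t=p$. Every norm can be approximated by a polyhedral norm, and a small perturbation of its functionals puts the polytope in general position. Hence $\mathcal U$ is dense.

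Now take a norm in $\mathcal U$ and set $r=1/t$. Part (a) holds with $r'=1/s$. Choose $0<\beta<\varepsilon/2$ with
$$(1-\beta)G(s)>G(t)>5^d\beta.$$
For $0<a\le s/t$, let $f_{\mathcal X}$ equal $a$ on $[\beta,1]\times[0,1]^{d-1}$, and equal $b=(1-a(1-\beta))/\beta$ on the rest of the unit cube. Its total variation distance from the uniform density is $(1-\beta)(1-a)\ge1-\varepsilon$. The limit in (1) is
$$(1-\beta)G(at)+\beta G(bt).$$
This exceeds $G(t)$ at $a=s/t$, which proves (b). It is continuous in $a$, and it is less than $G(t)$ for small $a$ because $G(at)\le at$. This proves (c). $\square$

## 5 Rounding a Polyhedral Norm

We now prove Theorem 4.2. We first show that rounding asymptotically costs nothing, and then exhibit a local configuration in which it saves a ball. Deducing a strict inequality from a local pattern of positive probability is in the spirit of the enhancement arguments of percolation theory [1].

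Throughout this section $\mathcal X$ has intensity $p$ and $\mathcal Y$ has intensity $1$. Distances, balls, $B(x)$ and $R(x)$ refer to $\|\cdot\|=\|\cdot\|_\infty$, while $B_p(x)$ and $R_p(x)$ refer to $\|\cdot\|_p$. We write $w_\infty$ and $w_p$ for the two versions of $w$. Note that
$$\|z\|\le\|z\|_p\le|\Lambda|^{1/p}\|z\|.$$

For each $\lambda\in\Lambda$, choose a point $c_\lambda$ in the relative interior of its facet. Choose two facets that share a face of dimension $d-2$, call their functionals $-\xi$ and $\eta$, and choose $c_*$ in the relative interior of that face. Fix $\theta\in(0,1)$ such that
$$|\lambda'(c_\lambda)|\le1-\theta\quad(\lambda'\ne\pm\lambda),\qquad|\lambda(c_*)|\le1-\theta\quad(\lambda\ne\pm\xi,\pm\eta).$$

### 5.1 Trimming the Covering Balls

Define the *trimmed ball*
$$T(x)=\{z:\|z-x\|_p<R(x)\}.$$
It is contained in both $B(x)$ and $B_p(x)$. Let $w^-(Q)$ be the domination number on $\mathcal X\cap Q$ when trimmed balls are used.

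**Lemma 5.1.** *For a fixed cube $Q$ and almost every $\mathcal Y$,*
$$P\big(w^-(Q)\ne w_\infty(Q)\mid\mathcal Y\big)\to0\qquad\text{as }p\to\infty.$$

*Proof.* Condition on $\mathcal Y$. Constants may depend on $K$, $Q$ and $\mathcal Y$; in particular, $R$ is bounded on $Q$. Put $\rho=p^{-1/(2d)}$ and $\varphi=3p^{-1}\log p$. For a finite set $A\subset Q$, let
$$H(A)=\Big(Q\cap\bigcup_{x\in A}B(x)\Big)\setminus\bigcup_{x\in A}T(x).$$

*Step 1.* We show that for $\lambda\in\Lambda$ and any slab $\Pi=\{z:|\lambda(z)-\text{const}|\le\rho\}$,
$$\operatorname{vol}(H(A)\cap\Pi)\le C\rho\varphi\log p+C|A|p^{-3}.\tag{4}$$

Take $z\in H(A)\cap B(x)$ with $x\in A$, and write $R=R(x)$. After discarding a set of volume at most $C|A|p^{-3}$, we may assume that $R\ge p^{-2}$ and $|\lambda(z-x)|\le(1-p^{-3})R$. For large $p$ we have
$$(1-p^{-3})^p+|\Lambda|(1-\varphi)^p<1.$$
Hence a point $z'$ with $\lambda(z')=\lambda(z)$ lies in $T(x)$ whenever
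$$|\lambda'(z'-x)|\le(1-\varphi)R\quad\text{for all }\lambda'\ne\pm\lambda.\tag{5}$$

Let $q=x+\lambda(z-x)c_\lambda$ and $\ell=\|q-z\|$. Then $\lambda(q)=\lambda(z)$, and $|\lambda'(q-x)|\le(1-\theta)R$ for $\lambda'\ne\pm\lambda$. Since $z$ violates (5), we have $\theta R/2\le\ell\le2R$.

From a fixed finite $\theta/4$-net of the unit sphere of $\ker\lambda$, choose $e$ with $\|z+\ell e-q\|\le\theta R/2$. By convexity,
$$|\lambda'(z+se-x)|\le R-s\theta/4\qquad(0\le s\le\ell,\ \lambda'\ne\pm\lambda).$$
Thus $z+se\in T(x)$ for $4\varphi R/\theta\le s\le\theta R/2$.

Classify the points $z$ by $e$ and by the power of two $a$ with $a\le R<2a$. There are $O(\log p)$ classes. On a line parallel to $e$, no two points of a class have distance between $8\varphi a/\theta$ and $\theta a/2$. So the class meets each segment of length $\theta a/2$ in a set of diameter at most $8\varphi a/\theta$. It therefore meets the whole line in measure at most $C\varphi$. Because $e\in\ker\lambda$, the projection of $Q\cap\Pi$ along $e$ has measure at most $C\rho$. This proves (4).

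*Step 2.* Give the target points independent uniform marks in $(0,1)$. Let $\mathcal D_u$ be the digraph on $\mathcal X\cap Q$ in which an arc from $x$ to $z$ means $z\in T(x)$ if the mark of $z$ is less than $u$, and $z\in B(x)$ otherwise. Let $A_{k,u}$ be the union of all dominating sets of $\mathcal D_u$ of size at most $k$. By Lemma 3.2, $w_\infty(Q)\le k_0$ for a constant $k_0$.

Suppose $w^-(Q)>w_\infty(Q)=k$. There is then a point $z$, with mark $u$, such that $\mathcal D_u$ has domination number $k$ and changing the rule for $z$ increases it. A minimum dominating set of $\mathcal D_u$ cannot contain $z$, since it would survive the change. It therefore dominates $\mathcal D_u-z$ and covers $z$ by an untrimmed ball. On the other hand, no dominating set of $\mathcal D_u-z$ of size at most $k$ covers $z$ by a trimmed ball.

So $z\in H(A_{k,u})$, where $A_{k,u}$ is computed with $z$ deleted. The Mecke formula gives
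$$P\big(w^-(Q)>w_\infty(Q)\big)\le p\sum_{k\le k_0}\int_0^1E\operatorname{vol}H(A_{k,u})\,du.\tag{6}$$

With probability $1-o(1/p)$, every point of $Q$ is within $\rho$ of $\mathcal X\cap Q$. Suppose this holds and $A_{k,u}$ is nonempty, and fix a dominating set $S\subset A_{k,u}$ of size at most $k$. Each $z\in H(A_{k,u})$ is within $\rho$ of $B(x)$ for some $x\in S$, but is not in $T(x)$. Hence
$$R(x)-\rho\le|\Lambda|^{-1/p}R(x)\le\|z-x\|\le R(x)+\rho.$$
So $H(A_{k,u})$ lies in at most $k_0|\Lambda|$ slabs of the kind in (4). Since $E|A_{k,u}|\le Cp$, the right side of (6) is
$$O(\rho\log^2p+1/p)+o(1),$$
which tends to zero. $\square$

### 5.2 A Staircase Configuration

The hyperplanes $\ker\lambda$, $\lambda\in\Lambda$, divide space into open cones, which we call *chambers*. Fix a chamber $\mathcal C$ on which $\xi>0$ and $\eta>0$. Call $\lambda\in\Lambda$ *positive* or *negative* according to its sign on $\mathcal C$.

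When $d=2$, a functional $-\alpha\xi+\beta\eta$ with $\alpha,\beta>0$ is maximized over $K$ only at the vertex $c_*$, so it is not in $\Lambda$. In that case $\mathcal C$ is the whole quadrant $\{\xi>0,\eta>0\}$, and every positive functional has the form $\alpha\xi+\beta\eta$ with $\alpha,\beta\ge0$.

A *chain* is a sequence $y_0,\dots,y_M$, with $M=7J$, whose steps $v_i=y_{i+1}-y_i$ lie in $\mathcal C$. The pair $(y_i,y_{i+1})$ is *gap $i$*. The gaps form $J$ consecutive blocks, each labelled
$$D,\ U,\ D^*,\ D^*,\ U,\ D,\ U.$$
The point between two starred gaps is a *junction*. If $d=2$, we also require at each junction $y_j$ that
$$\xi(v_{j-1})<\kappa\,\eta(v_{j-1}),\qquad\eta(v_j)<\kappa\,\xi(v_j),\tag{7}$$
where $\kappa>0$ is a sufficiently small constant depending only on $K$.

Write $b(s)$ for the open ball of radius $s$ about the origin, and put $\sigma=\theta/8$. We impose three conditions on $\mathcal Y$.

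- **(Y1)** The points of $\mathcal Y$ in $b(4)$ form a chain contained in $b(\sigma/2)$.
- **(Y2)** Every open ball of radius $10$ that meets $b(1)$ contains a point of $\mathcal Y$.
- **(Y3)** At most $C_1$ points of $\mathcal Y$ lie in $b(70)\setminus b(4)$.

Each ball in (Y2) contains a unit ball in $b(21)\setminus b(5)$. So for a suitable $C_1$ depending only on $K$, the three conditions hold with positive probability for every $J$. By (Y2), a covering ball that meets $b(1)$ lies in $b(21)$.

Fix such a $\mathcal Y$, and put
$$\mu=\min_{i,\lambda}|\lambda(v_i)|,\qquad\delta=\frac\mu4,\qquad h=\frac1{12p},\qquad\psi=p^{-2/3},$$
$$\Delta_i(x)=\|y_i-x\|-\|y_{i+1}-x\|.$$
Until Section 5.5, $p$ is large in terms of this configuration.

Define the zones $Z_D=-c_*+b(\sigma)$ and $Z_U=c_*+b(\sigma)$. For $z\in b(\sigma)$,
$$\|z-x\|=\begin{cases}\max\{-\xi(z-x),\ \eta(z-x)\},&x\in Z_D,\\ \max\{\xi(z-x),\ -\eta(z-x)\},&x\in Z_U,\\ \lambda(z-x),&x\in-c_\lambda+b(\sigma).\end{cases}\tag{8}$$
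Each displayed term lies within $\theta/4$ of $1$. All functionals not parallel to a displayed one have absolute value below $1-3\theta/4$ at $z-x$. For these $x$, the nearest point of $\mathcal Y$ in either norm belongs to the chain. Near the chain, their covering balls look like quadrants in the $(\xi,\eta)$-plane, or like half-spaces.

Set $\xi_i=\xi(y_i)$ and $\eta_i=\eta(y_i)$, except that at a junction we set
$$\xi_j=\xi(y_j)+3h,\qquad\eta_j=\eta(y_j)-3h.$$
The *forbidden set* $F$ consists of the following points.

- **(F1)** Points $z\in b(\sigma)$ with $|\xi(z)-\xi_i|\le h/2$ or $|\eta(z)-\eta_i|\le h/2$ for some $i$.
- **(F2)** Points $z\in b(\sigma)$ with $|\xi(z)-\xi_i|\le\psi$ and $|\eta(z)-\eta_k|\le\psi$ for some $i,k$.
- **(F3)** For each gap $i$, points $x\in b(21)$ with $|\Delta_i(x)|<h$. If gap $i$ is unstarred, points in the zone matching its label are exempt from this clause.

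The *required sets* are the following.

- **(R1)** For each unstarred gap $i$, the points of the matching zone with $|\Delta_i|<h/4$.
- **(R2)** For each junction $y_j$, three sets: the points of $Z_D$ with $-2h<\Delta_{j-1}<-h$; the points of $Z_D$ with $h<\Delta_j<2h$; and the points $x\in Z_U$ with $|(\xi+\eta)(y_j-x)|<h$.
- **(R3)** The four balls $-c_\lambda+b(\sigma)$, for $\lambda=\pm\xi,\pm\eta$.
- **(R4)** For each chain point $y$ and each chamber $\mathcal C'$, the points of $y+\mathcal C'$ at distance less than $\delta$ from $y$.
- **(R5)** For each chain point $y$ and each nonparallel pair $\lambda,\lambda'\in\Lambda$, the points $z$ with $\|z-y\|<\delta$, $-h<\lambda(z-y)<0$ and $\lambda'(z-y)>0$.

Let $\mathcal E$ be the event that $\mathcal X$ avoids $F$ and meets every required set.

**Lemma 5.2.** $\liminf_{p\to\infty}P(\mathcal E\mid\mathcal Y)>0$.

*Proof.* The set (F1) has volume $O(h)$, and (F2) has volume $O(\psi^2)=o(h)$. At any $x$,
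$$\Delta_i(x)=\lambda(y_i-x)-\lambda'(y_{i+1}-x)$$
for some $\lambda,\lambda'\in\Lambda$. If $\lambda=\lambda'$, then $|\Delta_i(x)|\ge\mu$. Otherwise $|\Delta_i(x)|<h$ confines $x$ to a slab of width $O(h)$. Hence $\operatorname{vol}F=O(h)$.

We next check that each required set has volume at least $ch$ outside $F$. This is clear for (R3) and (R4).

For (R1) and (R2), apply (8) along the chain. At each step one term increases by at least $\mu$ and the other decreases by at least $\mu$. If $x\in Z_D$ and $(\xi+\eta)(x)$ is within $2h$ of $\xi(y_i)+\eta(y_{i+1})$, it follows that
$$\Delta_i(x)=(\xi+\eta)(x)-\xi(y_i)-\eta(y_{i+1}),\qquad|\Delta_k(x)|\ge\mu\quad(k\ne i).$$
The first expression vanishes somewhere on the segment $-c_*+[y_i,y_{i+1}]$, which lies in the open set $Z_D$. The same reasoning applies in $Z_U$, with $\xi$ and $\eta$ exchanged. The third set in (R2) is a slab through $c_*+y_j$, and on it every $|\Delta_k|$ is at least $\mu-h$. So all the sets in (R1) and (R2) have volume at least $ch$ and miss $F$.

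At a chain point every $|\Delta_i|$ is at least $\mu$. Since $\Delta_i$ is 2-Lipschitz, the sets (R5) miss (F3). The part of such a set where $\lambda(z-y)<-h/2$ has volume at least $ch$. It misses the slabs of (F1) parallel to it, and meets the rest of $F$ in volume $o(h)$.

By independence on disjoint sets and the Harris–FKG inequality,
$$P(\mathcal E\mid\mathcal Y)\ge e^{-p\operatorname{vol}F}\prod_{W\text{ required}}\big(1-e^{-p\operatorname{vol}(W\setminus F)}\big).$$
This is bounded away from zero because $ph=1/12$. $\square$

### 5.3 Nine Polyhedral Balls per Block

**Lemma 5.3.** *On $\mathcal E$, any family of balls $B(x)$, $x\in\mathcal X$, that covers $\mathcal X\cap b(\sigma)$ has at least $9J$ members meeting $b(\sigma)$.*

*Proof.* For each ball $B(x)$ of the family and each chain point $y$, fix a *normal* $\lambda\in\Lambda$ with $\lambda(y-x)=\|y-x\|$. With $s=\|y-x\|-R(x)\ge0$, we have
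$$B(x)\subset\{z:\lambda(z-y)<-s\}.\tag{9}$$
Call the ball *near* $y$ if $s<\delta$, and *tight* at $y$ if $s<h$. Only near balls can cover the target points that (R4) and (R5) supply at $y$. Near balls meet $b(\sigma)$, so their centers lie in $b(21)$.

*Assigning balls to gaps.* By (9), a ball with a positive normal at $y_k$ is near no later chain point. A ball with a negative normal at $y_k$ is near no earlier one. So if a ball is near two chain points, they are consecutive, and its normal is negative at the first and positive at the second.

Assign a ball to gap $i$ if it is near $y_i$ with a negative normal, or near $y_{i+1}$ with a positive normal. Each ball is assigned to at most one gap. By (R4), applied to $\mathcal C$ and $-\mathcal C$, each chain point has near balls with normals of both signs. Thus every gap receives a ball, and a ball that is alone in its gap is near both ends.

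*A local alternative.* Suppose at most three balls are near a chain point $y$. We claim that one of the following holds.

- **(I)** Two of them are tight at $y$ and have opposite normals.
- **(II)** $d=2$, there are three pairwise nonparallel normals, and a combination of them with strictly positive coefficients vanishes.

By (R4) and (9), there is no chamber on which all the normals are positive. By the separating hyperplane theorem, some nontrivial nonnegative combination of them therefore vanishes. If no two normals are opposite, general position forces (II).

Suppose instead that $\lambda$ and $-\lambda$ both occur and that (I) fails. After changing the sign of $\lambda$ if necessary, no ball with normal $\lambda$ is tight. Let $\lambda'$ be the normal other than $\pm\lambda$ if there is one, and any functional in $\Lambda$ not parallel to $\lambda$ otherwise. By (9), the target point in the set (R5) for $\lambda,\lambda'$ is uncovered. This contradiction proves the claim.

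*Counting in a block.* Suppose a block, with junction $y_j$, receives at most eight balls. Then either its first three gaps or its next three gaps receive one ball each. The two cases are exchanged by reversing the chain and replacing $(\xi,\eta)$ with $(-\eta,-\xi)$, so we treat the first.

Exactly two balls are near each end of the second gap, so (I) holds at both ends. The ball of that gap is therefore tight at both ends, and by (F3) its center lies in $Z_U$. Its normal at $y_{j-1}$ is positive, so by (8) it is $\xi$.

Consequently the ball $B(x)$ of the third gap is tight at $y_{j-1}$, with normal $-\xi$. This gap is starred, so by (F3) the ball is not tight at $y_j$. It is the only ball near $y_j$ with a positive normal, so (I) fails at $y_j$. At most three balls are near $y_j$, so (II) holds there. This is already a contradiction if $d\ge3$.

Let $d=2$. We show that the normal of $B(x)$ at $y_j$ is $\eta$. Put
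$$\ell=\|y_{j-1}-x\|,\qquad a=\xi(v_{j-1}),\qquad a'=\eta(v_{j-1}),$$
and note that $\delta\le a$. The ball is near both ends of its gap, so $\|y_j-x\|$ is within $\delta$ of $\ell$. The triangle inequality then gives $\ell\ge(a'-a)/2$.

Write $y_j-x=\ell c_*+e$. Then $\xi(e)=a$ and $\eta(e)<\delta$. For any positive $\lambda=\alpha\xi+\beta\eta$ other than $\eta$,
$$\lambda(y_j-x)\le(1-\theta)\ell+(\alpha+\beta)a<\ell-a<\|y_j-x\|.$$
The middle inequality follows from (7) when $\kappa$ is small enough. So the normal is $\eta$.

By (II), $\eta$ is now a strictly positive combination of two positive functionals, neither parallel to $\eta$. Both have a strictly positive $\xi$-coefficient, which is impossible. Every block therefore receives at least nine balls. $\square$

### 5.4 Eight Rounded Balls per Block

**Lemma 5.4.** *On $\mathcal E$, the set $\mathcal X\cap b(21)$ is covered by at most $8J+C_2$ balls $B_p(x)$ with $x\in\mathcal X\cap b(21)$. The constant $C_2$ depends only on $K$.*

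*Proof.* First consider the target points of $b(21)\setminus b(\sigma)$. Their $\|\cdot\|_p$-nearest non-target points lie in $b(70)$. Those whose nearest point is not on the chain need at most $5^dC_1$ balls, by Lemma 3.2. The others have $R_p\ge\sigma/2$, so a number of balls depending only on $K$ covers them.

For the points of $b(\sigma)$, use the following $8J+4$ regions:

- $\{\xi>\xi_i,\ \eta<\eta_{i+1}\}$, for each gap $i$ labelled $D$ or $D^*$;
- $\{\xi<\xi_{i+1},\ \eta>\eta_i\}$, for each gap $i$ labelled $U$;
- $\{\xi<\xi_j,\ \eta>\eta_j\}$, for each junction $y_j$;
- the half-spaces $\{\xi<\xi_0\}$, $\{\eta<\eta_0\}$, $\{\xi>\xi_M\}$ and $\{\eta>\eta_M\}$.

These regions contain every target point $z\in b(\sigma)$. Indeed, if $z$ is in none of the half-spaces, then by (F1) there are $k,l$ with $\xi_k<\xi(z)<\xi_{k+1}$ and $\eta_l<\eta(z)<\eta_{l+1}$. If $k=l$, the region of gap $k$ contains $z$. If $l<k$, one of the gaps $l,\dots,k$ is labelled $D$ or $D^*$, and its region contains $z$. If $k<l$, either one of the gaps $k,\dots,l$ is labelled $U$ and its region contains $z$, or these are the two gaps at a junction and the junction's region contains $z$.

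To each region we attach a target point $x$ and a number $\ell\in[1-\theta/4,2]$ with $\ell\le R_p(x)$. They will be chosen so that, within $b(\sigma)$, the set $\{z:\|z-x\|<\ell\}$ is given by the inequalities defining the region, with each threshold moved inward by at most $h/4$ or moved outward.

For gaps and half-spaces, take $x$ from (R1), the first two sets of (R2), or (R3), and take $\ell=R(x)$. The stated property follows from (8). In particular, the ball of a starred gap falls short of its junction by less than $2h$, while the threshold there was shifted by $3h$.

For a junction, take $x$ from the third set of (R2). The numbers $\xi(y_j-x)$ and $-\eta(y_j-x)$ differ by less than $h$. Let $\ell_0>1/2$ be the smaller one. This is where rounding helps:
$$\|y_j-x\|_p\ge2^{1/p}\ell_0\ge\ell_0+\frac{\log2}{2p}>\ell_0+4h.$$
Every other chain point is at distance at least $\ell_0+\mu$ from $x$. So $\ell=\ell_0+4h$ is at most $R_p(x)$. By (8), the ball of radius $\ell$ about $x$ extends at least $3h$ beyond $y_j$ in both coordinates, as required.

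Let $z\in b(\sigma)$ be a target point in one of the regions. By (F1), each term displayed in (8) is at most $\ell-h/4$. If there are two terms, then by (F2) one of them is at most $\ell-\psi/2$. Hence
$$\Big(\frac{\|z-x\|_p}{\ell}\Big)^p\le e^{-ph/8}+e^{-p\psi/4}+|\Lambda|\Big(\frac{1-3\theta/4}{1-\theta/4}\Big)^p=e^{-1/96}+o(1)<1.$$
So $z\in B_p(x)$. $\square$

### 5.5 Proof of Theorem 4.2

Let $p\to\infty$ along a sequence attaining the upper limit in the theorem. Take $J=C_2+1$, and let $L_0$ be the side of a cube centered at the origin that contains $b(70)$.

For $L$ a multiple of $L_0$, partition $Q=Q_L$ into cubes of side $L_0$. Call one of them *good* if (Y1)–(Y3) and $\mathcal E$ hold with its center as origin. By stationarity and Lemma 5.2,
$$\pi=E\Big[\liminf_{p\to\infty}P(\text{a given cube is good}\mid\mathcal Y)\Big]$$
is positive and does not depend on $L$.

Fix $\mathcal Y$ and take $p$ large. Start with a minimum cover of $\mathcal X\cap Q$ by trimmed balls. The untrimmed balls with the same centers also form a cover. So in each good cube, Lemma 5.3 gives at least $9J$ of them that lie in that cube's translate of $b(21)$. Replace these with the at most $8J+C_2=9J-1$ balls of Lemma 5.4. Enlarge every remaining $T(x)$ to $B_p(x)$. This shows that
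$$w_p(Q)\le w^-(Q)-\#\{\text{good cubes}\}.$$

By Lemma 5.1, $w^-(Q)=w_\infty(Q)$ with conditional probability tending to one. The norms $\|\cdot\|_p$ are uniformly equivalent. Lemma 3.2 therefore bounds every $w_p(Q)$ by $5^d$ times the number of points of $\mathcal Y$ within distance $C(L+R(0))$ of the origin, which is an integrable function of $\mathcal Y$ alone. Taking conditional expectations and applying Fatou's lemma gives
$$\limsup_{p\to\infty}E\big[w_p(Q)-w_\infty(Q)\big]\le-\pi(L/L_0)^d.$$

Now use the left inequality of (2) for $\|\cdot\|_p$ and the right inequality for $\|\cdot\|_\infty$. Since the constant in (2) does not depend on $t$,
$$\limsup_{p\to\infty}\big[G_p(p)-G_\infty(p)\big]\le\frac CL-\frac{\pi}{L_0^d}.$$
The right side is negative for large $L$. $\square$

## 6 Future Research Directions

The main open case is Euclidean distance in dimension $d\ge2$. Theorem 4.1 shows that if equal densities do give the maximum there for every $r$, then an arbitrarily small change of the norm destroys that property. Since $\mathcal U$ is open, the new norm can be taken smooth and strictly convex. Our method does not settle the Euclidean case, because it needs a unit ball that looks different on two scales. We also do not decide the cases $\ell_1$ and $\ell_\infty$.

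The proof is qualitative. The staircase configuration is very rare, so the excess we obtain is very small, and we give no explicit threshold for $p$. It would be useful to know how large the excess can be.

Finally, our examples have a target class much larger than the non-target class. Whether the inequality of Theorem 2.1 can fail for some norm when the two samples have equal size remains open.
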